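# The Exact Number of Dichotomies Realized by Affine Functions with a Margin

Claude

*Autonomous unpublished manuscript*

*Hush and Scovel found the largest number of points in a ball on which affine functions realize every dichotomy with margin $\gamma$. We strengthen their theorem by counting dichotomies. Their margin threshold for $k$ points persists when a fraction of order $1/\sqrt k$ of the dichotomies may fail, and this order is optimal. At margin $1/(2\sqrt s)$, the largest number of hyperplane dichotomies of $k$ points in the unit ball of Hilbert space is exactly $2\sum_{j\le s}\binom kj$, once $k$ exceeds a polynomial in the integer $s$. For a general margin $\gamma\le 1/2$, the regular simplex is asymptotically optimal if and only if the fractional part of $1/(4\gamma^2)$ is less than $1/3$.*

The fat-shattering dimension of Kearns and Schapire [11] records how many points a class of functions can label in every possible way with a prescribed margin. It governs uniform convergence [1], and for affine functions it underlies the analysis of support vector machines [17]. In such applications the dimension serves to bound the number of behaviours of the class on a much larger sample. It is therefore natural to ask for the number of labellings itself.

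Hush and Scovel [10], building on [9], computed the dimension exactly for the functions $\phi\cdot x+c$, with $|\phi|\le R_2$ and $c\in\mathbb R$, on the ball of radius $R_1$ in an inner-product space of dimension $n$. Put

$$v=\frac{R_1^2R_2^2}{4\gamma^2},\qquad v_{k,j}=\frac{j(k-j)(k-1)}{k^2}.$$

Their theorem says that some $k$ points are $\gamma$-shattered if and only if $k\le n+1$ and $v\ge v_{k,\lfloor k/2\rfloor}$. The regular simplex is extremal. Catoni [4, Theorem 4.2.4] gives a version in terms of the variance of the points. Banach spaces are studied by Mendelson and Schechtman [12] and by Ashlagi, Livni, Moran and Waknine [2]. These results concern sets on which all $2^k$ dichotomies occur. For larger sets the standard estimate is Sauer's lemma [15]. When $n=\infty$ and $v$ is an integer $s$, the dimension is $4s+1$, and the lemma bounds the number of dichotomies by

$$\sum_{j\le 4s+1}\binom kj .$$

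We show that for hyperplanes and large $k$ the maximum is *exactly*

$$2\sum_{j\le s}\binom kj .$$

This is a dimension-free counterpart of Cover's formula $2\sum_{j\le s}\binom{k-1}j$ for hyperplanes without margin in $\mathbb R^s$ [7]. We also find all $v\ge1$ for which the simplex gives the correct leading constant. For every $k$ and $\gamma$, we prove that any configuration misses at least a constant times as many dichotomies as the simplex. This last statement contains the margin threshold of [10].

The proof starts from the averaging argument of [9, 10], which we combine with the fourth moment method [3]. The exact count is a stability argument in the manner of Simonovits [16]. It uses a rough estimate obtained from a standard online loss bound [5, 8] by recording a learner's mistakes, a device used for covering numbers by Zhang [18]. The leading constant comes from finite analogues of Morley's rank and degree [13], together with iterated weak limits. Related decompositions of Hilbert spaces appear in Chevalier and Hrushovski [6].

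**Definition.** Let $\mathscr F$ be a class of real functions on $X$. Let $x_1,\dots,x_k\in X$, with repetitions allowed, and let $r\in\mathbb R^k$. A set $Y\subset[k]=\{1,\dots,k\}$ is a *$\gamma$-dichotomy* if some $f\in\mathscr F$ has $f(x_i)\ge r_i+\gamma$ for $i\in Y$ and $f(x_i)\le r_i-\gamma$ for $i\notin Y$. We write $\Pi(k,\gamma)$ for the largest number of $\gamma$-dichotomies over all choices of the points and of $r$. Thus $\mathrm{fat}_{\mathscr F}(\gamma)$ is the largest $k$ with $\Pi(k,\gamma)=2^k$.

When $r$ is constant we speak of *level* dichotomies, and we write $\Lambda(k,\gamma)$ for their largest number.

The main theorem compares both quantities with the count for the regular simplex.

**Theorem 1.** *Let $H$ be an inner-product space of dimension $n\ge k-1$, and let $X$ be its closed ball of radius $R_1$. Let $\mathscr F$ consist of the functions $\phi\cdot x+c$ with $|\phi|\le R_2$ and $c\in\mathbb R$. Put*

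$$S(k,\gamma)=\sum_{j:\ v_{k,j}\le v}\binom kj .$$

*Then $S\le\Lambda\le\Pi$, and there are absolute constants $\kappa,C>0$ for which the following hold.*

*(i) For all $k\ge1$ and $\gamma>0$,*

$$2^k-\Pi(k,\gamma)\ge\kappa\,\bigl(2^k-S(k,\gamma)\bigr).\tag{1}$$

*(ii) Let $s\ge1$ be an integer and let $k\ge(2s)^C$. Then*

$$\Lambda(k,\gamma)=2\sum_{j\le s}\binom kj\qquad\text{whenever}\qquad v_{k,s}\le v\le s+2^{-19}s^{-8}.\tag{2}$$

*For $v<v_{k,s}$, the number $\Lambda(k,\gamma)$ is strictly smaller. For $v=v_{k,s}$, the maximum is attained only by a regular simplex centred at the origin with its vertices on the boundary of $X$.*

*(iii) Let $n=\infty$, fix $\gamma$ with $v\ge1$, and put $s=\lfloor v\rfloor$. As $k\to\infty$,*

$$\Lambda(k,\gamma)=2\binom ks+O_v(k^{s-1})\qquad\text{if } v<s+\tfrac13,\tag{3}$$

$$\liminf\frac{\Lambda(k,\gamma)}{2\binom ks}\ge\tfrac32e^{-1/3}>1.07\qquad\text{if } v\ge s+\tfrac13 .\tag{4}$$

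*In particular, $\Lambda(k,\gamma)/S(k,\gamma)\to1$ if and only if $v<s+\frac13$.*

*The upper bounds on $\Pi$ and $\Lambda$ hold in every dimension.*

**Proof.** After rescaling, the points satisfy $|x_i|\le1$. A set $Y$ is then a dichotomy when some $f(x)=\phi\cdot x+c$ with $|\phi|^2\le v$ has

$$f(x_i)\ge r_i+1\quad(i\in Y),\qquad f(x_i)\le r_i\quad(i\notin Y).$$

We say that $f$ *realizes* $Y$. In the level case we take $r=0$.

For $|Y|=j$, let $y$ be the indicator vector of $Y$ and put $\xi_i=y_i-j/k$. If $0<j<k$, the centroid of the points in $Y$ minus the centroid of the remaining points is

$$D(Y)=\frac{k}{j(k-j)}\sum_i\xi_ix_i .$$

If $Y$ is a level dichotomy, then

$$1\le\phi\cdot D(Y)\le\sqrt v\,|D(Y)|.\tag{5}$$

For $Y$ uniform among the sets of size $j$, we have $E\xi_i^2=j(k-j)/k^2$, and $E\xi_i\xi_l=-E\xi_i^2/(k-1)$ for $i\ne l$. With $\bar x$ the centroid of all the points, this gives

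$$E|D(Y)|^2=\frac1{k\,v_{k,j}}\sum_i|x_i-\bar x|^2\le\frac1{v_{k,j}}.\tag{6}$$

The regular simplex has $|x_i|=1$ and $x_i\cdot x_l=-1/(k-1)$. For it, the choice $\phi=\frac{k-1}k\sum_l\xi_lx_l$ and $c=j/k$ gives $f(x_i)=y_i$ and $|\phi|^2=v_{k,j}$. By symmetry $|D(Y)|^2=1/v_{k,j}$, so (5) shows that no shorter $\phi$ will do. The simplex therefore has exactly $S(k,\gamma)$ level dichotomies, and $S\le\Lambda\le\Pi$.

For part (i) we need many sets, rather than just one, on which $|D|^2$ is at most its mean.

**Lemma 1.** *Let $k\ge8$ and $k/4\le j\le3k/4$, and let $Y$ be uniform among the sets of size $j$. Every polynomial $Q$ of degree at most $2$ in $\xi$ satisfies $\Pr(Q\le EQ)\ge\kappa_1$, where $\kappa_1>0$ is absolute.*

**Proof.** Each $\xi_i^2$ is an affine function of $\xi_i$. Since $\sum_i\xi_i=0$, the expression

$$\sum_{i\ne l}(u_i+u_l)\xi_i\xi_l=-2\sum_iu_i\xi_i^2$$

is affine for every $u\in\mathbb R^k$. Its row sums $(k-2)u_i+\sum_lu_l$ can be prescribed freely. Hence $Q$ is a constant plus

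$$Z=\sum_ib_i\xi_i+\sum_{i\ne l}A_{il}\xi_i\xi_l,$$

where $\sum_i b_i=0$ and $A$ is symmetric, with zero diagonal and zero row sums.

These conditions allow $\xi$ to be replaced by $y$ in $Z$. Write $\mu_t=Ey_1\cdots y_t$ and $\|A\|^2=\sum A_{il}^2$. Expanding, we obtain $EZ=0$ and

$$EZ^2=(\mu_1-\mu_2)|b|^2+2(\mu_2-2\mu_3+\mu_4)\|A\|^2 .$$

The two brackets equal $\Pr(y_1=1,\ y_2=0)$ and $\Pr(y_1=y_2=1,\ y_3=y_4=0)$. Both are bounded below by a positive absolute constant.

Divide $[k]$ into four nearly equal blocks. Then $Z$ is a sum of ten groups of its monomials, each involving only a set $J$ of at most $3k/4$ indices. Put $p=j/k$. The law of $(y_i)_{i\in J}$ has density at most

$$\frac{\max_t\Pr(\mathrm{Bin}(k-|J|,p)=t)}{\Pr(\mathrm{Bin}(k,p)=j)}=O(1)$$

with respect to independent Bernoulli variables of mean $p$, by Stirling's formula.

For independent Bernoulli variables of mean $p\in[\frac14,\frac34]$, every polynomial $g$ of degree at most $2$ satisfies $\|g\|_4\le6\|g\|_2$ [14, Theorem 10.21]. Applying this to each group gives

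$$\|Z\|_4=O(|b|+\|A\|)=O(\|Z\|_2).$$

If $Z\equiv0$ there is nothing to prove. Otherwise, since $EZ=0$, the Cauchy–Schwarz and Hölder inequalities give

$$\Pr(Z\le0)\ge\frac{\|Z\|_1^2}{4\|Z\|_2^2}\ge\frac{\|Z\|_2^4}{4\|Z\|_4^4}.\qquad\square$$

Let the points and $r$ be arbitrary. If $f$ realizes $Y$ and $g$ realizes $Y^c$, then $(f-g+1)/2$ realizes $Y$ at level $0$. So by (5), whenever $|D(Y)|^2<1/v$, at least one of $Y$ and $Y^c$ is not a dichotomy.

Suppose that $k\ge8$. By (6) and Lemma 1, the inequality $|D(Y)|^2<1/v$ holds for a fraction at least $\kappa_1$ of the sets of each size $j\in[k/4,3k/4]$ with $v_{k,j}>v$. The sizes with $v_{k,j}>v$ form an interval centred at $k/2$, and they account for $2^k-S$ sets. By Chebyshev's inequality, at least half of these sets have size in $[k/4,3k/4]$. Thus at least $\frac14\kappa_1(2^k-S)$ sets are missed.

If $k<8$ and $S<2^k$, then (6) alone shows that some set is missed. This proves (i).

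The rest of the proof concerns level dichotomies. When $v\ge1$, each of them is realized by a function with $1-\sqrt v\le c\le\sqrt v$. This is automatic for nontrivial sets, and for $\emptyset$ and $[k]$ we use the constants $0$ and $1$. If $f$ realizes $Y$, then $1-f$ realizes $Y^c$. We may therefore choose one set $Y$ from each complementary pair, together with a realizing function $\phi_Y\cdot x+c_Y$, so that

$$1-\sqrt v\le c_Y\le\tfrac12 .$$

Let $\mathscr C$ be the family of chosen sets. The number of level dichotomies is $2|\mathscr C|$.

The following rough estimate will be used to discard parts of $\mathscr C$. We put $\binom k{-1}=0$.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Let $s\ge1$ and $0\le t\le s$ be integers. Let $1\le v\le s+1$, $0<\eta\le\frac12$, $K=(2s/\eta)^{C_1}$ and $k\ge K$. Let $P$ be an orthogonal projection of rank at most $2$, and let $\sigma>0$ satisfy $|x_i-Px_i|\le\sigma$ for all $i$. Then at most $K\binom k{t-1}$ sets $Y\in\mathscr C$ satisfy*

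$$\sigma^2|\phi_Y-P\phi_Y|^2\le t-2\eta .$$

**Proof.** There are no such sets if $t=0$. Let $t\ge1$ and put $\varepsilon=\eta/(4s)$.

The pairs $(P\phi_Y,c_Y)$ lie in a ball of radius $\sqrt{2v}$ in a space of dimension at most $3$. We may therefore divide the sets in question into $O((s/\varepsilon)^3)$ classes, in each of which $|P\phi_Y-\phi'|+|c_Y-c'|\le\varepsilon$ for a fixed pair $(\phi',c')$. Fix a class and put

$$u_i=\frac{x_i-Px_i}{\sigma},\qquad \rho_i=\frac{\phi'\cdot x_i+c'-\varepsilon}{1-2\varepsilon},\qquad \psi=\frac{\sigma(\phi_Y-P\phi_Y)}{1-2\varepsilon}.$$

Only $\psi$ depends on $Y$. We have $|u_i|\le1$ and

$$|\psi|^2\le\frac{t-2\eta}{1-\eta/s}\le t-\eta .$$

Moreover, $\psi\cdot u_i+\rho_i$ is at least $1$ for $i\in Y$ and at most $0$ otherwise.

Start from $w_1=0$. At step $i$, let $q_i$ be the point of $[0,1]$ nearest to $w_i\cdot u_i+\rho_i$, and set $w_{i+1}=w_i+(y_i-q_i)u_i$. For either value of $y_i$,

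$$(y_i-q_i)\,(\psi-w_i)\cdot u_i\ge(y_i-q_i)^2 .$$

Hence $|\psi-w_{i+1}|^2\le|\psi-w_i|^2-(y_i-q_i)^2$, and so

$$\sum_i(y_i-q_i)^2\le t-\eta.\tag{7}$$

Guess that $y_i=1$ exactly when $q_i>\frac12$. Call step $i$ *doubtful* if $\varepsilon<q_i<1-\varepsilon$. By (7) there are at most $s/\varepsilon^2$ doubtful steps.

Let $j$ be the number of wrong guesses at steps that are not doubtful. Each contributes at least $(1-\varepsilon)^2>1-\eta/t$ to (7). Thus $j\le t-1$, and together these guesses contribute at least $j-\eta$. Every wrong guess contributes at least $\frac14$, so at most $4(t-j)$ doubtful guesses are wrong.

By running the procedure, one recovers $Y$ from the positions of the $j$ wrong guesses and from the ranks, among the doubtful steps, of the remaining wrong guesses. With $L=(1+s/\varepsilon^2)^4$, the class therefore has at most

$$\sum_{j\le t-1}\binom kjL^{t-j}\le2L\binom k{t-1}$$

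members, provided that $k\ge3sL$. Summing over the classes proves the lemma. $\square$

We turn to part (ii). Put

$$\beta=\frac1{8s^2},\qquad\alpha=\frac{\beta^2}8,\qquad\delta=\frac{\alpha^2}2=2^{-19}s^{-8},$$

and take $K$ from Lemma 2 with $\eta=\delta/2$. Choose $C$ so that $k\ge(2s)^C$ implies $k\ge4s^2K$. Then

$$K\binom k{s-1}<\binom ks,\qquad K\binom k{s-2}<\frac1k\binom ks.\tag{8}$$

Suppose that $v=s+\delta$ and $|\mathscr C|\ge\sum_{j\le s}\binom kj$. We claim that $\mathscr C$ consists of exactly the sets of size at most $s$.

First we show that $c_Y<\alpha$ for every $Y\in\mathscr C$. If $\alpha\le c_Z\le\frac12$ for some $Z\in\mathscr C$, then $|\phi_Z\cdot x_i|\ge\alpha$ for all $i$. Let $P$ project onto the line through $\phi_Z$. In Lemma 2 we may then take $\sigma^2=1-\alpha^2/v$, and every $Y\in\mathscr C$ satisfies

$$\sigma^2|\phi_Y-P\phi_Y|^2\le v-\alpha^2=s-\delta .$$

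Hence $|\mathscr C|\le K\binom k{s-1}$, which contradicts (8).

Call two indices equivalent if no member of $\mathscr C$ contains exactly one of them. Let $I$ be a set of representatives of the equivalence classes. Members of $\mathscr C$ are determined by their intersections with $I$. Distinct $i,l\in I$ have $|x_i-x_l|^2\ge1/v$, and therefore

$$x_i\cdot x_l\le1-\frac1{2v}\le1-\beta .$$

Call $i\in I$ *bad* if $x_i\cdot x_l\ge\beta$ for some other $l\in I$, and *good* otherwise.

Let $i$ be bad, with $l$ as above, and let $P$ project onto the span of $x_i$ and $x_l$. We show that $|P\phi_Y|^2\ge1+\alpha$ whenever $i\in Y\in\mathscr C$. If not, then since $\phi_Y\cdot x_i\ge1-c_Y$,

$$0\le|P\phi_Y-x_i|^2\le\alpha+2c_Y\le3\alpha .$$

It follows that $|c_Y|\le\alpha$ and

$$|\phi_Y\cdot x_l+c_Y-x_i\cdot x_l|\le\sqrt{3\alpha}+\alpha<\beta .$$

As $x_i\cdot x_l\in[\beta,1-\beta]$, this places $\phi_Y\cdot x_l+c_Y$ in $(0,1)$, which is impossible.

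Consequently $|\phi_Y-P\phi_Y|^2\le s-1-\delta$ for all such $Y$. By Lemma 2 with $\sigma=1$, a bad index lies in at most $K\binom k{s-2}$ members of $\mathscr C$.

No member of $\mathscr C$ contains $s+1$ good indices. Indeed, summing $\phi_Y\cdot x_i\ge1-\alpha$ over them would give

$$(s+1)(1-\alpha)\le\sqrt{v(s+1)(1+s\beta)} ,$$

and hence $v\ge(s+1)(1-2\alpha-s\beta)>s+\frac12$.

If there are $g$ good indices, we conclude that

$$|\mathscr C|\le\sum_{j\le s}\binom gj+(k-g)K\binom k{s-2}.$$

Since $\binom gs\le\frac gk\binom ks$, the second inequality in (8) forces $g=k$. All members of $\mathscr C$ then have size at most $s$, and the claim follows.

Decreasing $v$ can only remove dichotomies. So for every $v\le s+\delta$ there are at most $2\sum_{j\le s}\binom kj$ level dichotomies, and equality requires every set of size $s$ to be one. By (5) and (6), equality therefore requires $v\ge v_{k,s}$. When $v\ge v_{k,s}$, the simplex attains the bound.

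Suppose that the bound is attained with $v=v_{k,s}$. Then equality holds in (6), so $\bar x=0$. Equality also holds throughout (5) for every $Y$ of size $s$. Thus

$$\phi=vD(Y)=\frac{k-1}k\sum_l\xi_lx_l,\qquad\phi\cdot x_i+c=y_i ,$$

and averaging over $i$ gives $c=s/k$. The Gram matrix of the points therefore annihilates the constant vector and multiplies each $\xi$ by $k/(k-1)$. The vectors $\xi$ span the orthogonal complement of the constants, so this is the Gram matrix of the regular simplex. Part (ii) is proved.

For part (iii) we begin with the construction giving (4). Take $m$ mutually orthogonal planes, and in each place two unit vectors at an angle of $60^\circ$. Add $k-2m$ orthonormal vectors orthogonal to these planes.

Within one plane, each of the value patterns $(1,0)$, $(0,1)$ and $(1,1)$ is taken by a linear function with $|\phi|^2=\frac43$. Hence, for $v\ge s+\frac13$, we can realize any $s$ of the orthonormal vectors. We can also realize any $s-1$ of them together with a nonempty subset of one pair. Including complements, for large $k$ we obtain

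$$\Lambda(k,\gamma)\ge2\binom{k-2m}s+6m\binom{k-2m}{s-1}.$$

Take $m=\lfloor k/(6s-4)\rfloor$. The ratio of the right side to $2\binom ks$ tends to $\frac32$ if $s=1$. If $s\ge2$, it tends to $\frac32\bigl(1+\frac1{3(s-1)}\bigr)^{-(s-1)}\ge\frac32e^{-1/3}$. This proves (4).

For (3) we identify a structure that must occur in any family that is too large. An index *separates* two families of sets if it lies in every member of one and in no member of the other. A *comb* of length $M$ is a sequence of nonempty families $\mathscr D_1,\dots,\mathscr D_M$, called its *teeth*, such that for each $m<M$ some index separates $\mathscr D_m$ from $\mathscr D_{m+1}\cup\dots\cup\mathscr D_M$. A subsequence of a comb is a comb.

Fix $M$. A family is *$0$-rich* if it is nonempty. For $d\ge1$, it is *$d$-rich* if it contains a comb of $M$ teeth that are $(d-1)$-rich. A family is *doubly $d$-rich* if either

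- it contains two $d$-rich subfamilies separated by an index, or
- $d\ge1$ and it contains a comb of $M$ teeth that are doubly $(d-1)$-rich.

**Lemma 3.** *Let $d\ge1$ and let $\mathscr D$ be a family of subsets of $[k]$. If $\mathscr D$ is not $d$-rich, then $|\mathscr D|=O(k^{d-1})$. If it is not doubly $d$-rich, then $|\mathscr D|\le\binom kd+O(k^{d-1})$. The implied constants depend only on $d$ and $M$.*

**Proof.** We use induction on $d$. For $d=0$ the two bounds are exactly $0$ and $1$, so terms $O(k^{d-2})$ below are read as $0$ when $d=1$. To *split* a family at $i$ is to divide it into two parts according to membership of $i$.

For the first assertion, we show by induction on $m$ that a family containing no comb of $m$ teeth that are $(d-1)$-rich has size $O(k^{d-1})$. The case $m=1$ follows from the outer induction.

For $m>1$, split at $1,2,\dots$ in turn. Each time, discard a part that is not $(d-1)$-rich and continue with the other part. The discarded parts contain $k\cdot O(k^{d-2})$ sets in all. Either we finish with at most one set, or we reach a split in which both parts are $(d-1)$-rich. In the latter case neither part contains a comb of $m-1$ such teeth, because the other part could be placed in front of it. The inner induction then applies to both parts.

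For the second assertion, again split at $1,\dots,k$ in turn. At each step at most one part is $d$-rich. At step $i$, discard a part $\mathscr D_i$ that is not $d$-rich. At most one set remains at the end.

The nonempty $\mathscr D_i$ form a comb, so fewer than $M$ of them are doubly $(d-1)$-rich. Each of these has size $O(k^{d-1})$ by the first assertion. The members of any other $\mathscr D_i$ agree on the first $i$ indices, so induction gives

$$|\mathscr D_i|\le\binom{k-i}{d-1}+O(k^{d-2}).$$

Summing over $i$ proves the lemma. $\square$

The constant $\frac13$ enters when we exclude this structure.

**Lemma 4.** *Let $s\ge1$ be an integer and let $s\le v<s+\frac13$. There is an $M$, depending only on $v$, for which $\mathscr C$ is not doubly $s$-rich for any configuration of points.*

**Proof.** Suppose that for every $M$ some $\mathscr C$ is doubly $s$-rich. Say that a real number has *label* $1$ if it is at least $1$, and label $0$ if it is at most $0$.

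Unwinding the definition, each branch passes through $j$ nested combs, then one separation into two subfamilies, and then $s-j$ further combs. We can make $j$ the same on all branches by the pigeonhole principle, working upwards and keeping at least a fraction $1/s$ of the teeth of each comb. Passing to a subsequence, we may assume that $j$ is independent of $M$.

Index the branches by the teeth $\nu=(\nu_1,\dots,\nu_s)$ and by the side $\tau\in\{0,1\}$ of the separation, ignoring the last tooth of each comb. Choose a set at the end of each branch, and let $f^\tau_\nu(x)=\phi^\tau(\nu)\cdot x+c^\tau(\nu)$ be its realizing function. Let $z(\nu)$ be the point at the separation. Let $z^\tau_l(\nu)$ be the point that separates tooth $\nu_l$ from the later teeth of the $l$th comb. These objects have the following properties.

(a) None of the functions takes a value in $(0,1)$ at any of the points.

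(b) The point $z(\nu)$ depends only on $\nu_1,\dots,\nu_j$, and $f^0_\nu$ and $f^1_\nu$ give it opposite labels.

(c) For each $\tau$, the point $z^\tau_l(\nu)$ depends only on $\nu_1,\dots,\nu_l$. The functions $f^\tau_\nu$ and $f^\tau_\mu$ give it opposite labels whenever $\mu$ agrees with $\nu$ before place $l$ and $\mu_l>\nu_l$.

(d) For $l\le j$ we have $z^0_l(\nu)=z^1_l(\nu)$, and $f^0_\nu$ and $f^1_\nu$ give this point the same label.

Let $M\to\infty$ along a subsequence on which all the constant terms and all inner products among these vectors converge. The limiting Gram kernel is positive semidefinite, and the conditions above are closed. We thus obtain arrays in a Hilbert space, indexed by $\nu\in\mathbb N^s$, which satisfy (a)–(d) and the same bounds on norms and constant terms.

Fix a free ultrafilter on $\mathbb N$ and take all further limits along it, weakly in the case of vectors. For bounded arrays of vectors $u,u'$ and $0\le l\le s$, define

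$$\langle u,u'\rangle=\lim_{\nu_1}\cdots\lim_{\nu_s}u(\nu)\cdot u'(\nu),$$

$$(P_lu)(\nu)=\lim_{\mu_{l+1}}\cdots\lim_{\mu_s}u(\nu_1,\dots,\nu_l,\mu_{l+1},\dots,\mu_s).$$

Then $\langle P_lu,u'\rangle=\langle P_lu,P_lu'\rangle$ and $P_lP_m=P_{\min(l,m)}$. Modulo arrays of norm zero, the $P_l$ are therefore increasing orthogonal projections, and $P_s$ is the identity. Put $\Delta_l=P_l-P_{l-1}$.

Let $c^\tau\le\frac12$ be the iterated limit of $c^\tau(\nu)$, and define $F^\tau(u)=\langle\phi^\tau,u\rangle+c^\tau$. If $x$ is one of the arrays of points, then $F^\tau(P_lx)$ is an iterated limit of values covered by (a), so it has a label. By (b), $P_jz=z$, and $F^0(z)$ and $F^1(z)$ have opposite labels.

Next,

$$F^\tau(P_{l-1}z^\tau_l)=\langle P_{l-1}\phi^\tau,z^\tau_l\rangle+c^\tau$$

is the iterated limit of $f^\tau_\mu(z^\tau_l(\nu))$, where $\mu$ agrees with $\nu$ before place $l$ and the limits in $\mu_l,\dots,\mu_s$ are innermost. By (c), its label is opposite to that of $F^\tau(z^\tau_l)$.

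Put $w^\tau_l=\pm\Delta_lz^\tau_l$, with the plus sign when $F^\tau(P_{l-1}z^\tau_l)$ has label $0$. Since $P_lz_l^\tau=z_l^\tau$, we have

$$\langle\phi^\tau,w^\tau_l\rangle\ge1,\qquad|w^\tau_l|\le1.\tag{9}$$

Thus $|\Delta_l\phi^\tau|\ge1$ for every $l$. As $|\phi^\tau|^2\le v$, it follows that

$$|P_m\phi^\tau|^2<m+\tfrac13,\qquad0\le m\le s.\tag{10}$$

By (d), neither $z^\tau_l$ nor $w^\tau_l$ depends on $\tau$ when $l\le j$, and we then omit the superscript.

Let $m\le j$ be the least index for which $F^0(P_mz)$ and $F^1(P_mz)$ have opposite labels.

Suppose first that $m=0$. Choose $\tau$ with $F^\tau(P_0z)\ge1$, and put $a=|P_0\phi^\tau|$. Then $1-a\le c^\tau\le\frac12$, while $a<1/\sqrt3$ by (10). Since $F^\tau(P_0z^\tau_1)\notin(0,1)$,

$$a\,|P_0z^\tau_1|\ge c^\tau\ge1-a .$$

Hence $|P_0z^\tau_1|^2>(\sqrt3-1)^2>\frac12$, and so $|w^\tau_1|^2<\frac12$. Now (9) gives $|\Delta_1\phi^\tau|^2>2$, contrary to (10).

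Suppose therefore that $m\ge1$. Put $o=P_{m-1}z_m$ and $o'=P_{m-1}z$. The functions $F^0$ and $F^1$ agree in label at $o$, and also at $o'$. Both change label between $o$ and $z_m$. Exactly one changes label between $o'$ and $P_mz$. Call that one $F$ and the other $G$, and let their gradients be $\phi$ and $\chi$.

Put $w=w_m$ and $w'=\pm\Delta_mz$, with the plus sign when the common label at $o'$ is $0$. Let $a_F,a_G,a'_F,a'_G$ be the distances from $F(o),G(o),F(o'),G(o')$ to $[0,1]$. Then

$$\langle\phi,w\rangle\ge1+a_F,\quad\langle\phi,w'\rangle\ge1+a'_F,\quad\langle\chi,w\rangle\ge1+a_G,\quad\langle\chi,w'\rangle\le a'_G .$$

Let $h=\pm(o'-o)/2$, with the sign chosen so that $\langle\chi-\phi,h\rangle\ge0$. Since the labels at $o$ agree, $|G(o)-F(o)|\le a_F+a_G$. Therefore

$$a'_G-a'_F\le|G(o')-F(o')|\le a_F+a_G+2\langle\chi-\phi,h\rangle .$$

Combining the last two displays gives

$$\langle\phi,\,w+w'-h\rangle+\langle\chi,\,w-\tfrac12w'+h\rangle\ge3.\tag{11}$$

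Put $W=w_1+\dots+w_{m-1}$, and let $\phi^*=P_m\phi-W$ and $\chi^*=P_m\chi-W$. The vectors $w,w',h$ lie in the range of $P_m$, and $W$ is orthogonal to $w$ and $w'$. So the left side of (11) is unchanged when $\phi,\chi$ are replaced by $\phi^*,\chi^*$.

The $w_l$ are mutually orthogonal, so (9) and (10) give

$$|\phi^*|^2\le|P_m\phi|^2-2(m-1)+(m-1)<\tfrac43 .$$

Likewise $|\chi^*|^2<\frac43$.

The vector $h$ is orthogonal to $w$ and $w'$, and $|h|^2\le\frac12(|o|^2+|o'|^2)$. Also $|w|^2+|o|^2\le1$ and $|w'|^2+|o'|^2\le1$. Hence

$$\tfrac12|w+w'-h|^2+|w-\tfrac12w'+h|^2=\tfrac32|w|^2+\tfrac34|w'|^2+\tfrac32|h|^2\le\tfrac94 .$$

The Cauchy–Schwarz inequality applied to (11) now yields

$$9\le\tfrac94\bigl(2|\phi^*|^2+|\chi^*|^2\bigr)<9 ,$$

a contradiction. $\square$

For $s\le v<s+\frac13$, Lemmas 3 and 4 give $|\mathscr C|\le\binom ks+O_v(k^{s-1})$. This is the upper bound in (3).

For fixed $v\in[s,s+1)$ and large $k$ we have $v_{k,s}\le v<v_{k,s+1}$, so $S(k,\gamma)=2\sum_{j\le s}\binom kj$. This supplies the lower bound in (3) and the last assertion of (iii), and Theorem 1 follows. $\square$

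Parts (i) and (ii) can be restated as optimal margins, which is the form used in [10]. For $0<s<k$ put

$$\gamma_{k,s}=\frac{k}{2\sqrt{s(k-s)(k-1)}} .$$

The threshold $\gamma_k$ of Hush and Scovel is $\gamma_{k,\lfloor k/2\rfloor}$.

**Corollary 1.** *In the setting of Theorem 1, let $k\ge2$.*

*(i) The largest $\gamma$ at which some $k$ points have more than $\bigl(1-\frac{\kappa}{2\sqrt k}\bigr)2^k$ dichotomies is $R_1R_2\gamma_k$. This is false if $\kappa/2$ is replaced by $2$.*

*(ii) If $s\ge1$ and $k\ge(2s)^C$, the largest $\gamma$ at which some $k$ points have at least $2\sum_{j\le s}\binom kj$ level dichotomies is $R_1R_2\gamma_{k,s}$.*

**Proof.** The inequality $\gamma\le R_1R_2\gamma_{k,s}$ is equivalent to $v\ge v_{k,s}$, so (ii) follows from Theorem 1(ii).

For (i) we use the standard estimates

$$\frac{2^k}{2\sqrt k}\le\binom k{\lfloor k/2\rfloor}<\frac{2^k}{\sqrt k}.$$

At $\gamma=R_1R_2\gamma_k$ the simplex is shattered. For larger $\gamma$ we have $2^k-S\ge\binom k{\lfloor k/2\rfloor}$, and (1) applies. For $\gamma$ just above $R_1R_2\gamma_k$, the simplex misses only the sets of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, which number fewer than $2^{k+1}/\sqrt k$. $\square$

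We close with three examples, in the normalization of the proof, which explain the restrictions in Theorem 1.

First, some lower bound on $k$ is needed in (ii), even when $v=v_{k,s}$. Since $v_{16,6}>v_{15,7}$, a simplex on $15$ vertices with one vertex repeated has $32768$ level dichotomies at $v=v_{16,6}$. The simplex on $16$ vertices has only $29786$.

Second, the range of $v$ above $s$ in (2) must shrink polynomially in $s$. For $s\ge2$, take $s+1$ unit vectors with mutual inner product $1/s^2$, and add orthonormal vectors orthogonal to them. The indicator of any $j$ of the first $s+1$ vectors is given by a linear function with

$$|\phi|^2=j+\frac{j}{s^2-1}\Bigl(1-\frac{js}{s+1}\Bigr).$$

At $v=s+1/\bigl((s^2-1)(s+1)\bigr)$, this realizes every set of size at most $s$ and also one set of size $s+1$. So the formula in (2) fails there.

Third, (3) is specific to level dichotomies. Take $k$ orthonormal points with $r_1=\dots=r_{k-1}=0$ and $r_k=-\frac12$, and let $v=s+\frac14$. With $c=0$, every $s$-subset of $[k-1]$ is realized both with and without the index $k$. With $c=1$, its complement in $[k]$ is realized. Thus $\Pi(k,\gamma)\ge3\binom{k-1}s$ for large $k$, whereas $\Lambda(k,\gamma)\sim2\binom ks$. Although the fat-shattering and level fat-shattering dimensions coincide [10], the corresponding numbers of dichotomies do not.

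We have not determined the leading constant of $\Pi$, nor that of $\Lambda$ when the fractional part of $v$ is at least $\frac13$.
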